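# How Many Stages Does Cascaded Group Testing Need to Use Only $k$ Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascaded group test is an ordered list of items, and it returns the first defective on the list. With full adaptivity, $k$ such tests find $k$ defectives, and this is optimal. We ask how few adaptive stages suffice to attain this optimum exactly when an error probability $\delta$ is allowed. For populations of size $n\gg k\log k$, we show that the answer is
$$\tfrac14\Big(\log k+\log\log k+\log\tfrac{e}{4\lambda}+o(1)\Big)^2,\qquad \lambda=-\log(1-\delta).$$
We also determine how fast the optimum is approached: over a wide range of $m$, the best $m$-stage scheme uses $k+(\frac e2+o(1))k\sqrt m\,e^{-2\sqrt m}$ tests. Both results follow from a sharp solution of an extremal birthday problem for orderings.

## I. Introduction

In group testing, an unknown set $\mathcal K$ of $k$ defectives must be found among $n$ items by testing pools of items [1], [2]. In the classical model, a test reports only whether its pool meets $\mathcal K$. About $\log_2\binom nk$ tests are then necessary, and Hwang's sequential algorithm [3] comes within $O(k)$ of this bound. Since sequential testing is slow, one would like the same economy from a few *stages* of parallel tests. Damaschke and Sheikh Muhammad [4] showed that in the sparse regime, a constant number of randomized stages suffices for an asymptotically optimal number of tests. Damaschke [5] studied how many stages are needed to attain the exact optimum in general binary search problems.

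This paper concerns the *cascaded* model of Mirza, Karamchandani and Balachandran [6], in which a pool is ordered and the test returns its first defective. They observed that $k$ tests suffice in $k$ stages, and proved bounds for non-adaptive zero-error designs. McMorrow, Karamchandani and Jaggi [7] introduced the small-error version. Using independent random orderings, they showed that $k\log(k/\delta)$ tests suffice in one stage, and that $O(k\log^{(m)}k)$ suffice in $m<\log^*k$ stages for fixed $\delta$. The revised version of [7] also shows that $k-1$ tests leave error probability at least $1-k/n$.

Thus the adaptive optimum is exactly $k$, and about $\log^*k$ stages come within a constant factor of it. We ask how many stages are needed to *reach* it. To our knowledge this has not been asked for cascaded tests, and no scheme with $k$ tests and $o(k)$ stages has been given. The bounds in [7] rest on coupon collecting, where every defective must be returned at least once. With only $k$ tests, no defective may be returned twice, so we face a birthday problem instead.

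A cascaded test computes a min-hash [8] of $\mathcal K$. Dependent orderings have been used in similarity sketching [9]–[11], and balanced families of orderings appear in the theory of poset dimension [12]. Our design shares their idea of coordinating an item's positions across orderings, and uses the stick-breaking form of the Poisson–Dirichlet law [13] to do so. Our converse borrows the size-biasing idea of the Stein–Chen method [14], and integrates a differential inequality as in Janson's lower-tail bound [15].

## II. Contributions

- We find the least number of stages for exact recovery with $k$ tests, up to an additive $o(\log k)$. This precision captures the dependence on the error probability.
- For $k+w$ tests with $1\ll w\ll k$, we find the least number of stages up to an additive $\log^*k+o(\log(k/w))$. This gives the optimal excess over $k$ tests with its sharp constant.
- For a single stage of $s\ll r$ tests on $r$ defectives, we show that the least expected number of wasted tests is asymptotically $\frac{e^2}4se^{-2r/s}$, under mild growth conditions. We also prove a Poisson-type lower-tail bound for every design.

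## III. Problem Setup

The defective set $\mathcal K\subseteq[n]$ has known size $k$. A test $t$ is a list of distinct items. Its outcome $Y_t$ is the first defective on the list, or $0$ if there is none. The test *exposes* the items on its list up to and including $Y_t$, since it reveals their status.

A scheme runs in stages. The tests of a stage, and their number, may depend on earlier stages and on internal randomness. After the last stage the scheme outputs an estimate $\hat{\mathcal K}$. Let $m^*(T,\delta)$ be the least $m$ such that some scheme always uses at most $m$ stages and $T$ tests, and has $\mathbb P(\hat{\mathcal K}\ne\mathcal K)\le\delta$ for uniformly random $\mathcal K$.

The *waste* $W$ of a stage is its number of tests minus the number of new defectives it returns. Adding tests to a stage cannot decrease its waste.

Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$.

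**Remark 1 (Priors).** Our achievability results hold for every $n\ge k$ and every fixed $\mathcal K$, and hence for every prior. Only the converses use uniformity and a lower bound on $n$.

## IV. Main Results

### A. Results for a Single Stage

Consider one stage of $s$ tests on $N$ items, of which $r$ are defective. Put
$$a=\frac rs,\qquad \mu=\frac{e^2}{4}\,s\,e^{-2a}.$$
In the next two theorems we assume that $a\to\infty$ and $a^4\le r$.

**Theorem 1 (Single-Stage Achievability).** *There is a random design such that, for every fixed defective set, $\mathbb EW\le(1+o(1))\mu$. More precisely, $W\le X+X'$ for nonnegative random variables satisfying*
$$\mathbb EX\le(1+o(1))\mu,\qquad \mathbb EX^2=O(\mu+\mu^2),\qquad \mathbb EX'=o(\mu).$$

**Theorem 2 (Single-Stage Converse).** *Suppose that the defective set is uniform and $ar/N\to0$. Then, uniformly over all designs and all $z\in[0,1]$, we have $\mathbb EW\ge(1-o(1))\mu$ and*
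$$\mathbb Ez^W\le \exp\big(-(1-o(1))(1-z)\mu\big)+e^{-r^{1/3}}.$$

**Remark 2 (The Birthday Threshold).** Independent random orderings begin to repeat outcomes when $s$ is of order $\sqrt r$. Now take $s\sim cr/\log r$ and $N\gg r\log r$. By Theorems 1 and 2, the best probability of obtaining $s$ distinct defectives tends to $1$ if $c<2$, and to $0$ if $c>2$.

### B. Results for Multiple Stages

Here $\delta\in(0,1)$ is fixed and $k\to\infty$.

**Theorem 3 (Exact Recovery with $k$ Tests).** *Suppose that $n/(k\log k)\to\infty$, and let $\lambda_\delta=-\log(1-\delta)$. Then*
$$m^*(k,\delta)=\frac14\Big(\log k+\log\log k+\log\frac{e}{4\lambda_\delta}+o(1)\Big)^2.$$

**Theorem 4 (Exact Recovery with $k+w$ Tests).** *Suppose that $w\to\infty$ and $w=o(k)$. Put $L=\log(k/w)$ and $M=\frac14(L+\log L+\log\frac e4)^2$. If $n/(kL)\to\infty$, then*
$$M-o(L)\le m^*(k+w,\delta)\le M+\log^*k+o(L).$$

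**Corollary 1 (Optimal Number of Tests).** *Suppose that $\sqrt m/\log^*k$, $k\sqrt m\,e^{-2\sqrt m}$ and $n/(k\sqrt m)$ all tend to infinity. Then the least number of tests of an $m$-stage scheme with error probability at most $\delta$ is*
$$k+\Big(\frac e2+o(1)\Big)k\sqrt m\,e^{-2\sqrt m}.$$

Two comparisons show what Theorem 3 depends on.

- *The orderings must be dependent.* Suppose that $k$ independent random orderings of the remaining items are used in stages of sizes $s_1,\dots,s_m$. They return all defectives with probability at most $\exp(-\sum_is_i(s_i-1)/(2k))\le e^{-(k/m-1)/2}$. This is $o(1)$ when $m=o(k)$.
- *Some error must be allowed.* If $n$ is large enough in terms of $k$, a zero-error scheme with $k$ tests needs at least $k/2$ stages. This follows by iterating the Erdős–Szekeres argument of [6]. In each stage, an adversary keeps a large set of candidates on which every test is increasing or decreasing. It then has to concede only the two extreme candidates as defectives.

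## V. Proofs

We prove the single-stage results first. In both proofs, $\theta=e^{-(a-1)}$, so that $\mu=s\theta^2/4$.

### A. Proof of Theorem 1 (Single-Stage Achievability)

Each test will begin with a private block of items and continue into a shared pool. The pool is arranged so that no item comes early in two tests.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $V_i=U_i\prod_{j<i}(1-U_j)$. Then $\sum_iV_i=1$. The variable $\log(1/V_i)$ is a sum of $i$ independent unit exponentials, so the densities of these variables sum to $1$ on $(0,\infty)$. In particular $\mathbb E\sum_iV_i^2=\frac12$, and therefore
$$\mathbb E\sum_{i<j}V_iV_j=\tfrac14.\tag{1}$$

**The design.** Each item independently receives *tickets* $(t,\xi)$, where $t\in[s]$ is a test and $\xi\in[0,3a]$ is a position.

- With probability $1-1/a$ the item is *private*. It receives one ticket, uniform on $[s]\times[0,a-1]$.
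- With probability $1/a$ the item is *shared*. It draws its own sequence $(V_i)$ and independent uniform tests $t_i$. It receives those tickets $(t_i,\,a-1+\log(1/V_i))$ whose position is at most $3a$.

Test $t$ lists the items holding a ticket for $t$, in increasing order of their smallest position for $t$.

**Empty regions.** By construction, an item has on average $\xi/r$ tickets in $\{t\}\times[0,\xi)$, for every $\xi\le3a$. A shared item keeps its $i$th ticket only if $\prod_{j<i}(1-U_j)\ge e^{-2a-1}$. Its number of tickets is thus at most $1+\mathrm{Poisson}(2a+1)$, which has second moment $O(a^2)$.

Consider a region $\mathcal R=\bigcup_j\{t_j\}\times[0,\xi_j)$ formed from at most four distinct tests. Let $H$ count the tickets of one item in $\mathcal R$. Then
$$\mathbb P(H\ge1)\ge\mathbb EH-\mathbb E\binom H2\ge\frac1r\sum_j\xi_j-O\Big(\frac{a^3}{r^2}\Big).$$
Since $a^3/r\to0$, independence gives, for any $r-2$ specified items,
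$$\mathbb P(\text{none has a ticket in }\mathcal R)\le(1+o(1))\,e^{-\sum_j\xi_j}.\tag{2}$$

**Moments.** Let $X'$ count the zero outcomes. Let $D_x$ count the tests that return the defective $x$, and put $X=\sum_x\binom{D_x}2$. Then $W\le X+X'$, and (2) gives $\mathbb EX'=O(se^{-3a})=o(\mu)$.

If $q\in\{2,3,4\}$ tests return $x$, then $x$ is shared and holds tickets for these tests that no other defective precedes. Its $i$th ticket has $e^{-\xi}=\theta V_i$. Conditioning on the tickets of $x$ and using (2), we get
$$\mathbb E\binom{D_x}q\le(1+o(1))\frac{\theta^q}{a}\,\mathbb E\sum_{i_1<\dots<i_q}V_{i_1}\cdots V_{i_q}.\tag{3}$$
Taking $q=2$, summing over the $r$ defectives and using (1) gives $\mathbb EX\le(1+o(1))\mu$.

The last sum in (3) is at most $1$, and $\binom D2^2=\binom D2+6\binom D3+6\binom D4$. Hence $\sum_x\mathbb E\binom{D_x}2^2=O(\mu)$.

For $x\ne y$, two tests returning $x$ and two returning $y$ are four distinct tests. Conditioning on the tickets of both items and using (2) gives $\mathbb E\binom{D_x}2\binom{D_y}2=O(\theta^4/a^2)$. These terms sum to $O(\mu^2)$. ∎

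### B. Proof of Theorem 2 (Single-Stage Converse)

We may assume that the design is deterministic. We may also assume that every test lists all $N$ items, since appending items to a test cannot increase $W$. Put
$$p=r/N,\qquad \tau=e^{-r^{1/3}},\qquad g(z)=\mathbb Ez^W.$$
We will find $\mu'=(1-o(1))\mu$, independent of $z$, such that
$$g'(z)=\mathbb E[Wz^{W-1}]\ge\mu'\,(g(z)-\tau)\qquad(0<z\le1).\tag{4}$$
At $z=1$ this is the bound on $\mathbb EW$. It also shows that $(g(z)-\tau)e^{-\mu'z}$ is nondecreasing, and comparing $z$ with $1$ gives the bound on $g$.

**Step 1: Leaving out one or two tests.** For a set $J$ of one or two tests, define:

- $\mathcal F_J$, the $\sigma$-field generated by the outcomes of the tests outside $J$;
- $W_J\le W$, the waste of the tests outside $J$;
- $\mathcal U_J$, the set of items exposed by no test outside $J$;
- $r_J\ge r-s$, the number of defectives in $\mathcal U_J$, and $p_J=r_J/|\mathcal U_J|$.

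We write subscripts $t$ and $ut$ for $\{t\}$ and $\{u,t\}$. Outcomes specify the status of the exposed items and nothing else. So the quantities above are $\mathcal F_J$-measurable, and given $\mathcal F_J$, the defectives in $\mathcal U_J$ form a uniform $r_J$-subset.

Let $\mathcal G_J$ be the event $|p_J/p-1|\le4r^{-1/3}$, and let $\mathcal G=\bigcap_J\mathcal G_J$. We claim that $\mathbb P(\mathcal G^c)\le\tau$.

To see this, run the tests outside $J$ in turn, reading each item's status when it is first exposed, and then read the remaining items. The result is a uniform binary string of length $N$ with $r$ ones. Let $H_i$ count the ones among its first $i$ symbols. Hoeffding's inequality for $r$ draws without replacement [16] gives
$$\mathbb P(|H_i-pi|>r^{2/3})\le2e^{-2r^{1/3}}.$$
If none of these deviations occurs at the points $i=\lceil j/p\rceil$, $0\le j\le r$, then by monotonicity $|H_i-pi|\le r^{2/3}+2$ for all $i$. Taking $i=N-|\mathcal U_J|$ gives $\big|r_J-p|\mathcal U_J|\big|\le r^{2/3}+2$, which implies $\mathcal G_J$. A union bound over $j$ and $J$ proves the claim.

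On $\mathcal G_J$, every $Q\subseteq\mathcal U_J$ with $p|Q|\le4a$ satisfies
$$\mathbb P(Q\cap\mathcal K=\emptyset\mid\mathcal F_J)=\prod_{i=0}^{|Q|-1}\Big(1-\frac{r_J}{|\mathcal U_J|-i}\Big)\ge(1-o(1))\,e^{-p|Q|}.\tag{5}$$
Indeed, each factor equals $\exp(-p(1+O(p+r^{-1/3})))$, and $a(p+r^{-1/3})\to0$.

**Step 2: Blocked tests.** Let $\ell=\lceil3a/(2p)\rceil$. On $\mathcal G_t$ we have $|\mathcal U_t|\ge\ell$, and we let $P_t$ consist of the first $\ell$ items of $\mathcal U_t$ in the order of $t$. Give these items, in order, the positions $\xi_t(x)=0,p,\dots,(\ell-1)p$.

Call $t$ *blocked* if the outcome of another test precedes the last item of $P_t$ in the order of $t$. This is determined by $\mathcal F_t$.

If $t$ is blocked, then at most $\ell-1$ items of $\mathcal U_t$ precede the first such outcome. By (5), $t$ then shares its outcome with another test with conditional probability at least $(1-o(1))e^{-3a/2}$. When it does, $W=W_t+1$. At most $2W$ tests share their outcome with another test, and $z^{W_t}\ge z^W$. Therefore
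$$2g'(z)\ge\sum_t\mathbb E\big[z^{W_t}\mathbf 1\{t\text{ shares its outcome}\}\big]\ge(1-o(1))e^{-3a/2}\,\mathbb E\big[z^W\mathbf 1_{\mathcal G}\,\#\{t\text{ blocked}\}\big].\tag{6}$$

**Step 3: Overlapping tests.** Let $C_{ut}$ be the event that $Y_u=Y_t$ and no third test has this outcome. Put $c_{ut}=\mathbb P(C_{ut}\mid\mathcal F_{ut})$. At most $W$ of these events occur, and $W=W_{ut}+1$ on $C_{ut}$. Thus
$$g'(z)\ge\sum_{u<t}\mathbb E\big[z^{W_{ut}}c_{ut}\big].\tag{7}$$

Fix $u\ne t$. Call $x\in\mathcal U_{ut}$ *reachable* if no outcome of a third test precedes it in $u$ or in $t$. Let $Q_x$ be the set of items of $\mathcal U_{ut}$ that precede $x$ in at least one of $u,t$. Let $O_{ut}$ count the items exposed by both $u$ and $t$ and by no other test.

An item $x\in\mathcal U_{ut}$ is counted by $O_{ut}$ exactly when it is reachable and $Q_x\cap\mathcal K=\emptyset$. Given this and $\mathcal F_{ut}$, it is defective with probability at least $p_{ut}$, and in that case $C_{ut}$ occurs with $Y_u=Y_t=x$. Hence
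$$c_{ut}\ge p_{ut}\sum_{x\text{ reachable}}\mathbb P(Q_x\cap\mathcal K=\emptyset\mid\mathcal F_{ut})=p_{ut}\,\mathbb E[O_{ut}\mid\mathcal F_{ut}].\tag{8}$$
Together with (7), this gives
$$g'(z)\ge(1-o(1))\,\mathbb E\Big[z^W\mathbf 1_{\mathcal G}\sum_{u<t}pO_{ut}\Big].$$

Call $t$ *bad* if it is blocked, or if $pO_{ut}>1/a$ for some $u\neq t$. Otherwise call it *good*. The number $B$ of bad tests is at most $\#\{t\text{ blocked}\}+2a\sum_{u<t}pO_{ut}$. By (6) and the last display, for large $a$,
$$\mathbb E[z^W\mathbf 1_{\mathcal G}B]\le3e^{3a/2}g'(z).\tag{9}$$

**Step 4: Collisions between good tests.** Fix a realization in $\mathcal G$, two good tests $u,t$, and an item $x\in P_u\cap P_t$. Neither test is blocked, so $x$ is reachable. We claim that
$$p|Q_x|\le\xi_u(x)+\xi_t(x)+1/a.$$
By symmetry, it suffices to consider $y\in Q_x$ that precedes $x$ in $u$. There are three cases.

- If $t$ does not expose $y$, then $y\in\mathcal U_u$, so $y$ is counted in $\xi_u(x)$.
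- If $t$ exposes $y$ and $u$ does not, then $y\in\mathcal U_t$. Since $x\in\mathcal U_u$, the test $t$ does not expose $x$. So $y$ precedes $x$ in $t$, and is counted in $\xi_t(x)$.
- If both tests expose $y$, then $y$ is counted in $O_{ut}$, and $pO_{ut}\le1/a$.

This proves the claim. By (5) and (8), we obtain the pointwise bound
$$c_{ut}\ge(1-o(1))\,p\sum_{x\in P_u\cap P_t}e^{-\xi_u(x)-\xi_t(x)}.\tag{10}$$

Set $v_t(x)=\min\{\theta,e^{-\xi_t(x)}\}$ if $t$ is good and $x\in P_t$, and $v_t(x)=0$ otherwise. For each item $x$, expanding $(\sum_tv_t(x)-\theta)^2\ge0$ gives
$$\sum_{u<t}v_u(x)v_t(x)\ge\sum_t\Big(\theta v_t(x)-\frac{v_t(x)^2}2\Big)-\frac{\theta^2}2.\tag{11}$$
The function $\theta v-v^2/2$ increases on $[0,\theta]$. So for each good $t$, comparison with an integral gives
$$p\sum_x\Big(\theta v_t(x)-\frac{v_t(x)^2}2\Big)\ge\frac{(a-1)\theta^2}2+\int_{a-1}^{3a/2}\Big(\theta e^{-\xi}-\frac{e^{-2\xi}}2\Big)d\xi=\theta^2\Big(\frac a2+\frac14-o(1)\Big).$$
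Now multiply (11) by $p$ and sum over the $N$ items. There are $s-B$ good tests and $pN=as$, so the terms $as\theta^2/2$ cancel, leaving
$$p\sum_x\sum_{u<t}v_u(x)v_t(x)\ge(1-o(1))\mu-a\theta^2B.$$
By (10), $\sum_{u<t}c_{ut}$ obeys a lower bound of the same form on $\mathcal G$. Inserting it into (7) and using (9) yields
$$g'(z)\ge(1-o(1))\mu\,\mathbb E[z^W\mathbf 1_{\mathcal G}]-3a\theta^2e^{3a/2}g'(z).$$
Since $a\theta^2e^{3a/2}\to0$ and $\mathbb E[z^W\mathbf 1_{\mathcal G}]\ge g(z)-\tau$, this proves (4). ∎

### C. Proof of Theorems 3–4 and Corollary 1 (Reduction to Two Lemmas)

Let $\lambda=o(k)$ be a target for the total waste. It is either a positive constant or tends to infinity. Define
$$L=\log\frac k\lambda,\qquad M(\lambda)=\frac14\Big(L+\log L+\log\frac e4\Big)^2.$$
For fixed $c>0$,
$$M(c\lambda)=M(\lambda)-\tfrac12L\log c+o(L).\tag{12}$$
In the next two lemmas, $\epsilon\in(0,1)$ is fixed.

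**Lemma 1.** *With $M(\lambda)+\log^*k+o(L)$ stages, the following are achievable for every fixed $\mathcal K$:*

1. *success probability at least $e^{-\lambda}-o(1)$ using $k$ tests, if $\lambda$ is constant;*
2. *success probability $1-o(1)$ using at most $k+(1+\epsilon)\lambda$ tests, if $\lambda\to\infty$.*

**Lemma 2.** *Suppose that $\mathcal K$ is uniform and $n/(kL)\to\infty$. A scheme with at most $M(\lambda)$ stages has:*

1. *success probability at most $e^{-\lambda}+o(1)$ if it uses at most $k$ tests and $\lambda$ is constant;*
2. *success probability $o(1)$ if it uses at most $k+(1-\epsilon)\lambda$ tests and $\lambda\to\infty$.*

For Theorem 3, fix $c>1$. Since $\log^*k=o(\log k)$, the first parts of the lemmas give
$$M(c\lambda_\delta)<m^*(k,\delta)\le M(\lambda_\delta/c)+o(\log k).$$
Letting $c\downarrow1$ and using (12) gives $m^*(k,\delta)=M(\lambda_\delta)+o(\log k)$, which is the claim.

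Theorem 4 follows in the same way from the second parts, with $\lambda=w/(1\pm\epsilon)$ and $\epsilon\downarrow0$.

For Corollary 1, take $w=\lfloor c\,\frac e2k\sqrt m\,e^{-2\sqrt m}\rfloor$. Then $\log(k/w)\sim2\sqrt m$ and $M(w)=m-\sqrt m\log c+o(\sqrt m)$. By Theorem 4, for large $k$, $m$ stages suffice if $c>1$ and do not suffice if $c<1$. ∎

The proofs of the lemmas share the following notation:
$$\rho=\frac{4\lambda}{e^2L},\qquad \alpha(r)=\frac12\log\frac r\rho,\qquad \psi(r)=\Big(\alpha(r)-\frac12\Big)^2,\qquad h=L^{1/3},\qquad r_*=\rho e^{2h}.$$
When $r$ defectives are missing, the best stage size will be about $r/\alpha(r)$, and about $\psi(r)$ stages will remain. For large $k$, the following facts are immediate:

- $\psi(k)=M(\lambda)$ and $\log(k/r_*)\sim L$;
- $h\le\alpha(r)\le L$ whenever $r_*\le r\le k$;
- $r_*/\lambda$, and hence also $r_*$, exceeds any fixed power of $L$.

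For a stage with $r$ missing defectives and $s=r/a$ tests, put $\Delta=\alpha(r)-a$. When $a$ is large, we have
$$\mu=\frac{\lambda}{L}\cdot\frac{e^{2\Delta}}a,\qquad y:=-\log\Big(1-\frac1a\Big)=\frac1{a-1/2}+O(a^{-3}).\tag{13}$$

### D. Proof of Lemma 1 (Multi-Stage Achievability)

The scheme has three phases, and it removes the defectives it has found after each stage. A run that finds them all uses $k$ tests plus its total waste. So it suffices to bound the waste, and to stop the scheme if it is about to exceed its budget.

**Phase 1.** Define a deterministic schedule by
$$r_1=k,\qquad s_i=\lceil r_i/\alpha(r_i)\rceil,\qquad r_{i+1}=r_i-s_i,$$
continued while $r_i\ge r_*$. Let $a_i,\Delta_i,\mu_i,y_i$ be the parameters of the pair $(r_i,s_i)$. Then $0\le\Delta_i\le L^2/r_*$ and $\sum_iy_i\sim L$. By (13),
$$\psi(r_i)-\psi(r_{i+1})=\big(\alpha(r_i)-\tfrac12\big)y_i-\tfrac14y_i^2=1+O(y_i/h).$$
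The schedule therefore has at most $M(\lambda)+O(L/h)$ stages. Equation (13) also gives $\sum_i\mu_i\sim\lambda$ and $\max_i\mu_i=o(\lambda)$.

Stage $i$ uses the design of Theorem 1 with $s_i$ tests, built for the actual number of missing defectives. That number is $r_i$ plus the waste so far. We give up if the waste exceeds $2\lambda$, so the number lies in $[r_i,2r_i]$. Theorem 1 thus applies, with parameter $\mu\le\mu_i$.

If $\lambda$ is constant, the phase wastes no test with probability at least $\prod_i(1-(1+o(1))\mu_i)=e^{-\lambda}-o(1)$.

If $\lambda\to\infty$, let $X_i,X_i'$ be the variables of Theorem 1 for stage $i$, set to zero after giving up. Then $\mathbb E\sum_iX_i'=o(\lambda)$. The martingale $\sum_i(X_i-\mathbb E[X_i\mid\text{past}])$ has variance $O(\sum_i(\mu_i+\mu_i^2))=o(\lambda^2)$. By Markov's and Chebyshev's inequalities, the waste is at most $(1+\epsilon/2)\lambda$ with probability $1-o(1)$.

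**Phase 2.** Let $r_1'\le2r_*$ be the number of defectives now missing. While $r_i'>\rho$, put
$$s_i'=\max\{1,\lfloor r_i'/(2h)\rfloor\},\qquad r_{i+1}'=r_i'-s_i'.$$
Since $s_i'\ge r_i'/(4h)$, this schedule has $O(h^2)=o(L)$ stages.

In stage $i$, assign each remaining item independently to one of $s_i'$ tests, chosen uniformly. A test is wasted only if it receives no defective. This is impossible if $s_i'=1$, and otherwise has probability at most $e^{-2h}$. The expected waste of the phase is therefore at most $2r_*e^{-2h}=2\rho$.

At the end, the number of missing defectives is at most $\rho$ plus this waste. With probability $1-o(1)$, both the waste and the number missing are at most $\rho L^{1/4}=o(\lambda)$. If $\rho L^{1/4}<1$, both are zero and we stop. This covers constant $\lambda$ and proves the first part.

**Phase 3.** Otherwise we finish by iterated coupon collecting, following the multi-stage idea of [7]. Put
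$$\beta=4\rho\sqrt L,\qquad x_1=L^{1/4},\qquad x_{j+1}=e^{x_j},\qquad R_j=\frac{\beta2^{-j}}{2x_j},$$
so that $R_1=\rho L^{1/4}$. Stage $j$ uses $\lceil\beta2^{-j}\rceil$ independent uniform orderings of the remaining items.

If at most $R_j$ defectives are missing before stage $j$, then on average at most $R_je^{-2x_j}$ are missing after it. By Markov's inequality, more than $R_{j+1}$ are missing with probability at most $2e^{-x_j}$. These probabilities sum to $o(1)$.

For $j=\log^*\beta\le\log^*k$ we have $x_{j+1}\ge\beta$, so $R_{j+1}<1$. Hence, with probability $1-o(1)$, this many stages find all remaining defectives. They use at most $\beta+\log^*\beta\le2\beta=o(\lambda)$ tests, which proves the second part. ∎

### E. Proof of Lemma 2 (Multi-Stage Converse)

Let the scheme have $m\le M(\lambda)$ stages and at most $k+w$ tests. Here $w=0$ in the first part and $w=(1-\epsilon)\lambda$ in the second. By averaging, we may assume that the scheme is deterministic.

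**Step 1: Guessing does not help.** From each test, delete the items exposed in earlier stages, and append all unexposed items that it omits. The new outcome and the known statuses determine the original outcome, so the modified scheme can simulate the original. We stop once all defectives have been returned.

Before stage $i$, the $r_i$ missing defectives are then uniform among the $N_i$ unexposed items. Put $p_i=r_i/N_i$ and $\bar p=\sqrt{k/(nL)}$, so that $L\bar p\to0$.

Reading statuses in order of exposure gives a uniform binary string with $k$ ones. The fraction of ones in its unread part is a martingale with mean $k/n$. By Doob's maximal inequality, this fraction exceeds $\bar p$ at some time with probability at most $\sqrt{kL/n}=o(1)$.

If the scheme ends with $r\ge1$ defectives missing among $N\ge r/\bar p$ unexposed items, its estimate is correct with conditional probability at most $1/\binom Nr\le\bar p$.

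The success probability is therefore at most $\mathbb P(\mathcal S)+o(1)$, where $\mathcal S$ is the event that all defectives are returned and every stage has $p_i\le\bar p$. On $\mathcal S$, the wastes $W_i$ of the stages sum to at most $w\le\lambda$.

**Step 2: Large stages fail.** Let stage $i$ have $s_i$ tests, and put $a_i=r_i/s_i$ and $\Delta_i=\alpha(r_i)-a_i$. A stage with $r_i\ge r_*$ and $p_i\le\bar p$ is called:

- *large* if $\Delta_i>2\log L$;
- *small* if $a_i>2L$;
- *regular* otherwise.

Given the past, Theorem 2 applies uniformly whenever $r_i\ge r_*$, $p_i\le\bar p$ and $h/2\le a\le2L$. This includes every regular stage.

In a large stage, consider only the first $\lfloor r_i/(\alpha(r_i)-2\log L)\rfloor$ tests. Their parameters satisfy $a\in[h/2,L]$ and $\Delta=2\log L-o(1)$, so $\mu\ge\lambda L^2/2$ by (13). Theorem 2 with $z=e^{-1/\lambda}$ gives
$$\mathbb P(W_i\le\lambda\mid\text{past})\le e\cdot\mathbb E[z^{W_i}\mid\text{past}]=o(1).$$
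Apply this at the first large stage, if there is one. We obtain $\mathbb P(\mathcal S)\le\mathbb P(\mathcal S')+o(1)$, where $\mathcal S'$ is the event that $\mathcal S$ holds and no stage is large.

**Step 3: Fast progress forces a large sum of $\mu_i$.** Define $\mu_i$ by (13) for regular stages, and put $\mu_i=0$ for all other stages. In a regular or small stage, $\log(r_i/r_{i+1})\le y_i$. By convexity of the square,
$$\psi(r_i)-\psi(r_{i+1})\le\big(\alpha(r_i)-\tfrac12\big)y_i.$$
For a regular stage, (13) shows that the right side is $1+O(y_i/h)+\Delta_iy_i$. Using $\Delta\le(e^{2\Delta}-1)/2$ and (13) again, we get
$$\psi(r_i)-\psi(r_{i+1})+\big(\tfrac12-o(1)\big)y_i\le1+\big(\tfrac12+o(1)\big)\frac{L\mu_i}\lambda.\tag{14}$$
This also holds for a small stage, because then $\alpha(r_i)y_i\le L/(2L-1)\le1$.

On $\mathcal S'$, sum (14) until the number of missing defectives first falls below $r_*$. At that time the number is at least $r_*/2$, so its $\psi$-value is at most $h^2=o(L)$. Also $\sum_iy_i\ge\log(k/r_*)\sim L$. Hence
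$$M(\lambda)+\big(\tfrac12-o(1)\big)L\le m+\big(\tfrac12+o(1)\big)\frac L\lambda\sum_i\mu_i.$$
Since $m\le M(\lambda)$, it follows that $\sum_i\mu_i\ge(1-o(1))\lambda$ on $\mathcal S'$. The same lower bound then holds for $\sum_i\nu_i$, where $\nu_i=\min\{\mu_i,\lambda\}$.

**Step 4: A large sum of $\mu_i$ forces waste.** Fix $\gamma>0$ and let $z=e^{-\gamma/\lambda}$, so that $(1-z)\lambda\le\gamma$. Each $\nu_i$ is determined before stage $i$. By Theorem 2, there is a deterministic $\eta=o(1)$ such that
$$\mathbb E\big[z^{W_i}e^{(1-\eta)(1-z)\nu_i}\mid\text{past}\big]\le1+e^{\gamma-r_*^{1/3}}.$$
For stages that are not regular, or are not run, this is trivial because $\nu_i=0$.

There are $O(L^2)$ stages, so the product of these variables over all stages has expectation at most $1+o(1)$. On $\mathcal S'$, the product is at least $z^we^{(1-z)\lambda-o(1)}$. By Markov's inequality,
$$\mathbb P(\mathcal S')\le(1+o(1))\exp\Big(\frac{\gamma w}\lambda-\lambda\big(1-e^{-\gamma/\lambda}\big)\Big).$$

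In the first part, $w=0$ and $\lambda$ is constant. Letting $k\to\infty$ and then $\gamma\to\infty$ gives $\limsup\mathbb P(\mathcal S')\le e^{-\lambda}$.

In the second part, the bound tends to $e^{-\epsilon\gamma}$. Since $\gamma$ is arbitrary, $\mathbb P(\mathcal S')\to0$. ∎

## VI. Conclusion

With a fixed error probability, the adaptive optimum of $k$ cascaded tests can be attained in $(\frac14+o(1))\log^2k$ stages and no fewer. We determined the next two terms of this quantity, and the sharp rate at which the optimal number of tests approaches $k$.

Some questions remain open. The additive $\log^*k$ gap in Theorem 4 matters when $\log(k/w)=O(\log^*k)$, and we have not found the constant term for a fixed number $w\ge1$ of spare tests. It would also be interesting to know how the answer changes when $n=O(k\log k)$, where the converse in Theorem 3 does not apply.
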